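# How well can group fairness be measured without demographics? Sharp rates from one sparse social network

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Do, Usunier and Nickel proposed measuring inequality between unobserved demographic groups through homophily in a social network. We determine how accurately any method can do this. In a latent position model with arbitrarily many unknown groups, one network of bounded average degree suffices to estimate the whole distribution of group mean outcomes, even when the groups cannot be recovered. Let $\kappa$ be the Kesten–Stigum signal-to-noise ratio. Every generalized entropy index of integer order at least two can be estimated with error $n^{-\gamma(\kappa)+o(1)}$, where

$$\gamma(\kappa)=\frac{2}{\pi}\arctan\big(\min(\kappa,1)^{1/4}\big).$$

No estimator has a better exponent once the degree grows, however slowly. Every other order, including the Theil index, has minimax error $\exp(-\Theta(\log n/\log\log n))$. The full distribution has minimax error $\Theta(\log\log n/\log n)$. We apply these results to auditing, to fair classification, and to measurement that provably reveals no individual's group.

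## 1 Introduction

Group fairness asks that a decision system treat demographic groups similarly on average. Checking this normally requires group labels, which are often unavailable or unsafe to collect. Liu, Do, Usunier and Nickel [12] suggested letting a social network stand in for the labels. They embed the network, smooth the outcomes with the resulting similarity kernel, and apply a generalized entropy index to the smoothed values. Their aim is to measure inequality between groups without inferring anyone's group.

Their work leaves open whether this aim can be met. Their measure equals the true between-group inequality when the kernel encodes the true partition, and they study confounding for kernels of a prescribed form. They give no guarantee for a kernel computed from an observed network. The obvious route to one is to show that the embedding recovers the groups. That route abandons the aim, and in sparse networks it can be closed: below the Kesten–Stigum threshold, no algorithm recovers two symmetric groups better than chance [14].

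We show that the aim can be met, and we find its statistical price. Outcomes at the ends of a path in the network are correlated through the hidden groups. We extrapolate these correlations to paths of length zero, where they become moments of the group means. Our contributions are the following.

**Measurement without recovery.** Weighted counts of small trees estimate every generalized entropy index, and the between-group Lorenz curve, at bounded degree and at any positive level of homophily.

**An exact exponent.** For all integer orders $\alpha\ge2$, the minimax exponent is $\gamma(\kappa)$. It reaches the parametric value $1/2$ exactly at the Kesten–Stigum threshold. The lower bound holds against all estimators, with no computational restriction.

**A dichotomy among indices.** The orders $2,3,\dots$ are the only generalized entropy indices that can be estimated at a polynomial rate. We give matching bounds for the other orders and for the full distribution.

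**Applications.** The estimates bound the inequality of all intersectional partitions at once. They can be optimized over mixtures of classifiers, and they survive enough noise to hide every individual's group.

Like [12], we must assume that the attributes behind a disparity are homophilous. Section 4 discusses this assumption and what remains open.

## 2 Method

### 2.1 Latent groups and homophily

Each of $n$ individuals has an unobserved type $Z_i$ with law $\pi$ and an observed outcome $Y_i\in[0,1]$. The pairs $(Z_i,Y_i)$ are i.i.d. Given these pairs, the ties $A_{ij}$ are independent Bernoulli variables with means $W(Z_i,Z_j)/n$, for a symmetric kernel $W$. We observe only $A$ and $Y$. Finite type spaces give stochastic block models, and Euclidean ones give latent space models [5].

The mean outcome of type $z$ is $f(z)=\mathbb E[Y\mid Z=z]$. Let $T$ be the operator $Th(z)=\int W(z,z')h(z')\,d\pi(z')$ on $L^2(\pi)$.

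Fix $\kappa>0$ and $b\in(0,1/4]$. Let $d=d_n$ and $B=B_n$ satisfy $d\ge\kappa$ and $\max(d,1)\le B=n^{o(1)}$. The class $\mathcal M$ consists of all models with three properties.

- **(H1) Sparsity.** $0\le W\le B$, and $\int W(z,\cdot)\,d\pi\le d$ for every $z$.
- **(H2) Homophily.** $f$ lies in the span of the eigenfunctions of $T$ with eigenvalue at least $\sqrt{\kappa d}$.
- **(H3) Positivity.** $f\ge b$.

Estimators know these bounds and nothing else about the model. When all types have degree $d$, (H2) says that $f$ is a combination of traits whose correlation across a tie is at least $\lambda=\sqrt{\kappa/d}$. Thus $\kappa=d\lambda^2$, and $\kappa=1$ is the Kesten–Stigum threshold. The rest of the spectrum is unrestricted. In a block model whose eigenvalues are all at least $\sqrt{\kappa d}$, (H2) holds for every outcome.

### 2.2 Between-group inequality

Let $\nu$ be the law of $f(Z)$ and let $\mu$ be its mean. For real $\alpha$, define $\phi_\alpha$ by $\phi_\alpha''(x)=x^{\alpha-2}$ and $\phi_\alpha(1)=\phi_\alpha'(1)=0$. The between-group generalized entropy [19, 22] is

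$$\Delta_\alpha=\mathbb E\,\phi_\alpha\big(f(Z)/\mu\big)=\mu^{-\alpha}\big(\mathbb E\,\phi_\alpha(f(Z))-\phi_\alpha(\mu)\big).\tag{1}$$

For $\alpha\notin\{0,1\}$ it equals $(\mathbb E(f/\mu)^\alpha-1)/(\alpha(\alpha-1))$. The orders $0$ and $1$ are the mean log deviation and the Theil index. This is the population version of the ground-truth inequality of [12], with types as groups.

The minimax risks are

$$\mathcal R(\Delta_\alpha)=\inf_{\hat\Delta}\sup_{\mathcal M}\mathbb E|\hat\Delta-\Delta_\alpha|,\qquad \mathcal R(\nu)=\inf_{\hat\nu}\sup_{\mathcal M}\mathbb E\,\mathcal W_1(\hat\nu,\nu),$$

where $\mathcal W_1$ is the Wasserstein distance. For distributions on $[b,1]$, the uniform distance between Lorenz curves is at most $2\mathcal W_1/b$.

### 2.3 Estimating group moments from paths

Put $a=\sqrt\kappa$, $\tilde W=W/\sqrt d$ and $\tilde T=T/\sqrt d$. For positive integers $\ell=(\ell_1,\dots,\ell_k)$, the *spider* $S_\ell$ consists of $k$ paths, called legs, of lengths $\ell_1,\dots,\ell_k$, joined at a center. Let $\hat S_\ell$ be the average, over all injections $\sigma$ of its vertices into $[n]$, of

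$$\prod_{uv\in E(S_\ell)}\frac{nA_{\sigma(u)\sigma(v)}}{\sqrt d}\ \prod_{i=1}^kY_{\sigma(\text{end of leg }i)}.$$

For real polynomials $p_i(x)=\sum_{l\ge1}p_{i,l}x^l$, set $U(p_1,\dots,p_k)=\sum_\ell\big(\prod_ip_{i,\ell_i}\big)\hat S_\ell$. Then

$$\mathbb E\,U(p_1,\dots,p_k)=\int\prod_{i=1}^k\big(p_i(\tilde T)f\big)\,d\pi.\tag{2}$$

To estimate $M_k=\int f^k\,d\pi$ we would like $p_i=1$. But legs of length zero would use one person's outcome repeatedly, and so pick up variation within groups. We therefore need polynomials that vanish at $0$ and are close to $1$ on $[a,\sqrt d]$. Their noise turns out to be governed by their size on

$$\mathcal K=\{\zeta\in\mathbb C:|\zeta|\le1\}\cup[-R,R],\qquad R=\max(1,\sqrt d).$$

**Lemma 1 (Extrapolation).** *Let $0<\beta<\gamma(\kappa)$. There are constants $\eta,C>0$ such that, for every $R\ge1$, some real polynomial $q$ of degree at most $CR^C$ satisfies*

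$$q(0)=1,\qquad |q|\le e^{-2\beta\eta}\ \text{ on }[a,R],\qquad |q|\le e^{(1-2\beta)\eta}\ \text{ on }\mathcal K.$$

Using one high power of $q$ on every leg would make the exponent deteriorate with $k$. Instead we expand $1=\sum_{j\ge0}(1-q)q^j$ on each leg and truncate the *total* order. With $J=\lceil\log n/(2\eta)\rceil$, our estimator is

$$\hat M_k=\sum_{j_1+\dots+j_k<J}U\big((1-q)q^{j_1},\dots,(1-q)q^{j_k}\big).$$

For $k=2$ this is a quadratic form in the outcomes, with a signed similarity kernel built from path counts. For bounded $d$ and $k\le\log n$, the spiders have $O(\log n)$ edges, and the expected number to enumerate is polynomial in $n$.

**Proposition 2 (Group moments).** *Let $0<\beta<\gamma(\kappa)$. There is a constant $C$ such that, for all large $n$, all $1\le k\le\log n$ and all models in $\mathcal M$,*

$$\big(\mathbb E(\hat M_k-M_k)^2\big)^{1/2}\le(B\log n)^{Ck}\,n^{-\beta}.$$

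### 2.4 Analysis of the best achievable accuracy

Our main results follow. All proofs are in Appendix A.

**Theorem 3 (Integer orders).** *Let $\alpha\in\{2,3,\dots\}$.*

*(a) $\mathcal R(\Delta_\alpha)\le n^{-\gamma(\kappa)+o(1)}$.*

*(b) If also $B\ge4d$ and $\sqrt d\,\log(B/d)/\log n\to\infty$, then $\mathcal R(\Delta_\alpha)=n^{-\gamma(\kappa)+o(1)}$.*

Part (b) covers every sequence $d\to\infty$ with $d=n^{o(1)}$, by taking $B=4d\,n^{d^{-1/3}}$. As an example, $\gamma(1/9)=1/3$.

The exponent has a geometric meaning. For $\kappa<1$, the number $2\gamma(\kappa)$ is the probability that planar Brownian motion from $0$ leaves the unit disc without touching $[\sqrt\kappa,1]$. The disc represents the noise, and the slit represents the traits that are too weak to be recovered.

**Theorem 4 (Other orders and the full distribution).** *Let $\alpha\notin\{2,3,\dots\}$ and $B\le(\log n)^{O(1)}$. For some constants $c,C>0$ and all large $n$,*

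$$\mathcal R(\Delta_\alpha)\le\exp\Big(-c\,\frac{\log n}{\log\log n}\Big),\qquad \mathcal R(\nu)\le C\,\frac{\log\log n}{\log n}.$$

*If also $d\ge4\kappa$ and $B\ge2d$, both inequalities hold in reverse with other constants.*

Both halves of Theorem 4 apply at bounded degree, on either side of the threshold. All the bounds in both theorems apply together when, for instance, $d=\log^3n$ and $B=4d$.

## 3 Applications

### 3.1 Auditing intersectional groups

Let $S$ be any function of the type, such as one sensitive attribute or an intersection of several. Then $\mathbb E[Y\mid S]=\mathbb E[f(Z)\mid S]$. By Jensen's inequality, the index between the groups defined by $S$ is at most $\Delta_\alpha$.

One estimate therefore bounds the inequality of all such partitions simultaneously. Non-sensitive attributes in the type can only make the bound conservative. It cannot be lowered without further information about $S$, because $S$ may be the whole type.

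### 3.2 Classification

The program underlying [12, 22] minimizes between-group inequality subject to a constraint on the loss. Suppose a fixed number of base classifiers make decisions $Y^1,\dots,Y^r$. Assume that the vectors $(Z_i,Y_i^1,\dots,Y_i^r)$ are i.i.d., that ties form as above, and that each $Y^s$ satisfies (H2) and (H3). For $\theta$ in the simplex, let $\Delta_\alpha(\theta)$ be the index of the mixture $\sum_s\theta_sY^s$.

**Corollary 5 (Fair selection).** *For integer $\alpha\ge2$ and $0<\beta<\gamma(\kappa)$, the estimator of Theorem 3 satisfies*

$$\mathbb E\sup_\theta|\hat\Delta_\alpha(\theta)-\Delta_\alpha(\theta)|\le n^{-\beta+o(1)}.$$

*Hence minimizing $\hat\Delta_\alpha$ over any feasible set attains the least true inequality in that set, up to expected error $n^{-\beta+o(1)}$.*

### 3.3 Measurement without disclosure

The privacy aim of [12] can be made rigorous in the basic block model. Take two equally likely groups, with tie probabilities $d(1+\lambda)/n$ within groups and $d(1-\lambda)/n$ between them. Fix $d>1$ and $\lambda>0$ with $\kappa=d\lambda^2<1$. Outcomes are binary and satisfy (H3). Each person reports the true outcome with probability $1/\log n$, and a fair coin toss otherwise.

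**Corollary 6 (Privacy).** *The upper bounds of Theorems 3 and 4 for the true outcomes can be attained from the network and the reports. From the same data, no method guesses a given person's group with probability above $1/2+o(1)$.*

## 4 Related work and Discussion

**Fairness without demographics.** The question and the target quantity come from [12], which builds on the index decompositions of [19, 22]. Work on proxies uses auxiliary labeled data and generally obtains partial identification [8]. We use no labeled data. To our knowledge, no minimax rate was previously known for the indices or the distribution studied here.

**Sparse networks.** Self-avoiding paths are a standard tool above the Kesten–Stigum threshold [6, 13]. The closest network result is by Abbe, Li and Sly [1]. They use weighted star counts to learn the joint law of the eigenfunctions that lie above the threshold at bounded degree. Our spiders are related to their stars, but they also reach the part of $f$ that lies below the threshold. Regression on latent positions by matching or local averaging [2, 4] relies on growing degrees.

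**Estimating functionals.** The closest estimation idea is due to Kong and Valiant [10]. They estimate explained variance in linear regression by combining unbiased estimates of spectral moments through polynomial approximation. Moment matching for nonsmooth functionals goes back to [3, 11]. The rate $\log\log n/\log n$ also governs Gaussian deconvolution [24], and our proof of Theorem 4 adapts that approach once Proposition 2 is available.

Duality and complex analysis yield minimax exponents in [15], and harmonic measure is the classical gauge of stable analytic continuation [23]. Truncation by total order is Smolyak's device [20]. Our variance bound starts from the decomposition of Janson and Nowicki [7]; see also [21]. Lemma 9 is modeled on the path expansion of the inverse Bethe Hessian [17]. The main new steps are a variance bound that preserves cancellation among leg lengths, and an integration by parts along paths that gives an information-theoretic lower bound with the exact exponent.

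**Limitations.** Outcomes must be independent of the network given the types. This excludes contagion [18] and the information access task of [12].

Some form of (H2) is necessary. If $W$ is constant, binary outcomes with $f\equiv1/2$ and with $f=1/2\pm1/4$ on two equal groups produce the same data.

At bounded degree we prove only the upper bound of Theorem 3, and we do not know whether its exponent is optimal there. The lower bound uses $O(\log n)$ latent attributes, so faster rates may hold when their number is fixed. Our results are asymptotic, and we have not optimized constants or run experiments.

## 5 Conclusion

A sparse social network can reveal how unequally hidden groups are treated without revealing who belongs to them. The cost depends sharply on the index. Integer-order indices have a polynomial rate with an explicit exponent, and that rate is nearly parametric from the Kesten–Stigum threshold on. The other generalized entropy indices remain estimable, but never at a polynomial rate in the worst case.

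## A Proofs

Constants $c,C$ may change from line to line, and $n$ is large throughout. We use four classical facts.

- **Bernstein.** A polynomial of degree at most $L$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+3/L)^L$ within distance $L^{-2}$ of that interval. If it is bounded by $1$ on the unit disc, it is bounded by $|\zeta|^L$ outside the disc.
- **Two constants [16].** Let $I\subset(0,1)$ be a compact interval, and let $p(I)$ be the probability that planar Brownian motion from $0$ reaches the unit circle before $I$. If a polynomial has $|q|\le1$ on $I$ and $|q|\le M$ on the unit disc, with $M\ge1$, then $|q(0)|\le M^{p(I)}$.
- **Jackson.** A 1-Lipschitz function on $[-1,1]$ that vanishes at $0$ is uniformly within $C/K$ of a polynomial of degree $K$ whose coefficients have absolute sum at most $C^K$.
- **Le Cam.** If two models have targets at distance $\delta$ and data laws within total variation $1/2$, the minimax risk is at least $\delta/4$.

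By (H1), Schur's test and the Cauchy–Schwarz inequality,

$$\|\tilde T\|\le\sqrt d,\qquad\|\tilde W(z,\cdot)\|_2\le\sqrt B,\qquad\|\tilde Th\|_\infty\le\sqrt B\,\|h\|_2.\tag{3}$$

### A.1 Lemmas for Proposition 2

**Proof of Lemma 1.** Choose $\varrho>1$ so close to $1$ that $a'=\min(a,1)/\varrho$ satisfies $u:=\frac4\pi\arctan\sqrt{a'}>2\beta$. For $|x|<1$, define

$$\Phi(x)=\cos\Big(\frac{2\eta}{\pi}\log\frac{1+w}{1-w}\Big),\qquad w^2=\frac{x-a'}{1-a'x}.$$

Here $|w|<1$ and the expression is even in $w$, so $\Phi$ is analytic in the disc. It is real on $(-1,1)$.

On $[a',1)$ the number $w$ is real, so $|\Phi|\le1$. The logarithm always has imaginary part in $(-\pi/2,\pi/2)$, so $|\Phi|\le\cosh\eta$ in the disc. At $0$ we have $w=i\sqrt{a'}$, so $\Phi(0)=\cosh(u\eta)$.

Hence $\Phi(x/\varrho)/\Phi(0)$ is at most $2e^{-u\eta}$ in modulus on $[\min(a,1),\varrho)$, and at most $2e^{(1-u)\eta}$ on $|x|<\varrho$. Fix $\eta$ so large that these are at most a quarter of the two required bounds.

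Fix $1<\varrho_1<\varrho_2<\varrho$. A Taylor polynomial $q_0$ of this function, of large enough order, has $q_0(0)=1$ and satisfies half the required bounds on $[\min(a,1),\varrho_2]$ and on $|x|\le\varrho_2$, respectively. Put

$$q(x)=q_0(x)\Big(1-\frac{(x/\varrho_1)^{2m}}{D}\Big)^D,\qquad D=\lceil R^{2m}\rceil.$$

On $[-R,R]$ the second factor lies in $[0,\exp(-(x/\varrho_1)^{2m})]$. On the unit disc its modulus is at most $\exp(\varrho_1^{-2m})$. Choose $m$, independently of $R$, so that the latter is at most $2$ and

$$|q_0(x)|\exp(-(x/\varrho_1)^{2m})\le e^{-2\beta\eta}\quad\text{for all real }|x|\ge\varrho_2.$$

Then $q$ has all the stated properties. ∎

**Lemma 7 (Variance).** *Let $p_1,\dots,p_k$ be nonzero real polynomials that vanish at $0$, with degrees summing to at most $L$. Put $\Lambda=2+L+B+1/d$ and $\|p\|_{\mathcal K}=\max_{\mathcal K}|p|$. There is an absolute constant $C_0$ such that, if $\Lambda^{C_0}\le n$, then*

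$$\operatorname{Var}U(p_1,\dots,p_k)\le n^{-1}\Lambda^{C_0k}\prod_i\|p_i\|_{\mathcal K}^2.$$

**Proof.** *Step 1: orthogonal decomposition.* Write

$$nA_{uv}/\sqrt d=\tilde W(Z_u,Z_v)+\tilde A_{uv}.$$

Given all the pairs $O_v=(Z_v,Y_v)$, the $\tilde A_{uv}$ are independent and centered, with variances at most $nW(Z_u,Z_v)/d$.

Expand each edge of each spider in this way. At every vertex that meets no $\tilde A$ factor, insert $\mathrm{Id}=\mathbb E_v+(\mathrm{Id}-\mathbb E_v)$, where $\mathbb E_v$ integrates out $O_v$. A uniform injection restricts to a uniform injection on any set of vertices. Therefore

$$U-\mathbb EU=\sum_H\frac1{(n)_{v(H)}}\prod_{uv\in E(H)}\tilde A_{uv}\prod_{v\text{ isolated in }H}(\mathrm{Id}-\mathbb E_v)\,F_H.$$

The sum is over graphs $H$ with $\emptyset\ne V(H)\subset[n]$ and $v(H)$ vertices, and $(n)_v$ is the falling factorial. The coefficient is

$$F_H=\sum_\ell\Big(\prod_ip_{i,\ell_i}\Big)\sum_{\iota:H\hookrightarrow S_\ell}F_{\ell,\iota},$$

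where $\iota$ ranges over injective homomorphisms. To form $F_{\ell,\iota}$, multiply the outcomes at the leg ends by $\tilde W$ over all edges outside $\iota(E(H))$. Then give each vertex $\iota(v)$ the value $O_v$, and integrate out the other vertices.

Terms with different edge sets are conditionally orthogonal. Terms with the same edge set are orthogonal through an isolated vertex that lies in only one of them. Only forests contribute, and integrating out leaves gives $\mathbb E\prod\tilde A_{uv}^2\le n^{|E(H)|}$. The projections at isolated vertices do not increase second moments.

An isomorphism class with $v\le L+1$ vertices has at most $(n)_v$ copies, and $(n)_v\ge n^v/2$. If $c(H)$ is the number of components, we obtain

$$\operatorname{Var}U\le2\sum_{\text{classes }H}n^{-c(H)}\|F_H\|_\infty^2.\tag{4}$$

All components but at most one are paths, and the remaining one is a spider with at most $k$ legs. So at most $(L+1)^{c+k}$ classes with $c$ components contribute.

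*Step 2: layouts.* Fix $H$ with $c$ components. The *layout* of $\iota$ records three things:

- which vertex of $H$, if any, goes to the center;
- the ordered list of vertices that go to each leg;
- which leg ends lie in the image.

Deleting the vertex sent to the center leaves at most $c+k$ paths. Each path receives a leg, a direction and a rank. So there are at most $(L+2)2^k(2kL)^{c+k}$ layouts.

Fix a layout. The center, the image vertices and the leg ends cut the legs into segments. Some segments are edges of $H$. Call the others *gaps*. There are at most $c+2k$ gaps, and the pairs $(\ell,\iota)$ with this layout correspond bijectively to the choices of positive gap lengths.

Condition on the type of the center. The sum over gap lengths then factors over the legs. Outcomes at leg ends in the image contribute factors in $[0,1]$.

*Step 3: summing over gap lengths.* A gap of length $g$ between types $z,z'$ contributes $\psi(g)$, the kernel of $\tilde T^g$ at $(z,z')$. A gap from type $z$ to a leg end outside the image contributes $\psi(g)=\tilde T^gf(z)$. In these two cases, $G(\zeta)=\sum_{g\ge1}\psi(g)\zeta^{-g}$ equals

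$$\frac{\tilde W(z,z')+\langle\tilde W(z,\cdot),(\zeta-\tilde T)^{-1}\tilde W(z',\cdot)\rangle}{\zeta}\qquad\text{or}\qquad\langle\tilde W(z,\cdot),(\zeta-\tilde T)^{-1}f\rangle.$$

Both are analytic outside $\mathcal K$. If leg $i$ contains $h$ edges of $H$ and $r$ gaps, its factor is

$$\sum_{g_1,\dots,g_r\ge1}p_{i,h+g_1+\dots+g_r}\prod_{j=1}^r\psi_j(g_j)=\frac1{2\pi\mathrm i}\oint p_i(\zeta)\,\zeta^{-h-1}\prod_{j=1}^rG_j(\zeta)\,d\zeta.$$

Deform the contour from a large circle to the boundary of the $L^{-2}$-neighborhood of $\mathcal K$. This contour has length $O(R)$. On it, $|\zeta|\ge1$ and $\|(\zeta-\tilde T)^{-1}\|\le L^2$, so $|G_j|\le\Lambda^C$ by (3). Bernstein's inequality gives $|p_i|\le e^3\|p_i\|_{\mathcal K}$ there.

Multiply over legs, integrate over the center if it is outside the image, and sum over layouts. This gives

$$\|F_H\|_\infty\le\Lambda^{C(c+k)}\prod_i\|p_i\|_{\mathcal K}.$$

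Substituting in (4) and summing the geometric series over $c\ge1$ proves the lemma. ∎

### A.2 Proposition 2

**Proof.** Let $x=e^{-2\beta\eta}$ and $f_j=(1-q(\tilde T))q(\tilde T)^jf$. By (H2) and Lemma 1, $\|f_j\|_2\le2x^j$ and $\sum_jf_j=f$. Also $f_j=\tilde Th_j$ with $\|h_j\|_2\le\|f_j\|_2/a$, so (3) gives $\|f_j\|_\infty\le C\sqrt B\,x^j$.

Write $|j|=j_1+\dots+j_k$. Every multi-index with $|j|\ge J$ dominates one with $|j|=J$. By (2), the bias is therefore at most

$$(C\sqrt B)^k\sum_{|j|\ge J}x^{|j|}\le(C\sqrt B)^k(J+1)^k(1-x)^{-k}x^J\le(B\log n)^{Ck}n^{-\beta}.$$

For the variance, apply Lemma 7 with $L=(J+k)\deg q$, so that $\Lambda\le(B\log n)^C=n^{o(1)}$. If $|j|<J$, then

$$\prod_i\|(1-q)q^{j_i}\|_{\mathcal K}\le(2e^\eta)^ke^{(1-2\beta)\eta(J-1)}\le(2e^\eta)^kn^{1/2-\beta}.$$

There are at most $J^k$ such terms. Adding their standard deviations gives at most $(B\log n)^{Ck}n^{-\beta}$. ∎

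### A.3 Lemmas for Theorem 3

In this subsection, assume $\kappa<1$ and the hypotheses of Theorem 3(b). Since $B=n^{o(1)}$, they force $d\to\infty$. Fix $\beta\in(\gamma(\kappa),1)$.

The map $x\mapsto w=\sqrt{(x-a)/(1-ax)}$ takes the disc minus $[a,1)$ conformally onto the upper half-disc, and takes $0$ to $i\sqrt a$. There the harmonic measure of the semicircle is $\frac2\pi\arg\frac{1+w}{1-w}$. At $i\sqrt a$ this equals $\frac4\pi\arctan\sqrt a=2\gamma(\kappa)$.

As $I$ increases to $(a,1)$, the probability $p(I)$ decreases to this value. Fix $I=[x_-,x_+]\subset(a,1)$ with $p(I)<2\beta$. Choose $L=O(\log n)$ with $x_+^L\le n^{-1/2}$.

**Lemma 8 (Hidden weights).** *There are $m\le L+2$ points $x_j\in I$ and real weights $w_j$ such that*

$$\sum_j|w_j|\le1,\qquad\sum_jw_j=\tfrac13n^{-\beta},\qquad\Big|\sum_jw_jx_j^l\Big|\le n^{-1/2}\quad(1\le l\le L).$$

**Proof.** Give real polynomials $q=\sum_lq_lx^l$ of degree at most $L$ the norm

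$$\max_I|q|+n^{-1/2}\sum_{l\ge1}|q_l|.$$

If this norm is at most $1$, then $|q(0)|\le1+\sqrt n$, so $|q|\le3\sqrt n$ on the unit disc. The two-constants theorem improves the first bound to $|q(0)|\le3n^\beta$.

By the Hahn–Banach theorem, there are a signed measure $\omega$ on $I$ of total variation at most $1$ and numbers $|s_l|\le1$ such that

$$\frac{q(0)}{3n^\beta}=\int q\,d\omega+n^{-1/2}\sum_{l\ge1}s_lq_l\quad\text{for all such }q.$$

Taking $q=1,x,\dots,x^L$ gives the required moments. Carathéodory's theorem, applied to the convex hull of $\{\pm(1,x,\dots,x^L):x\in I\}$, reduces $\omega$ to $L+2$ atoms. ∎

We now build an auxiliary Gaussian experiment. Types $z_v=(z_v^1,\dots,z_v^m)$ have the standard Gaussian law $\pi$. Put $\lambda_j=x_j/\sqrt d$ and

$$W^\circ(z,z')=d\prod_{j=1}^m\mathsf M_{\lambda_j}(z^j,z'^j),\qquad\mathsf M_\lambda(x,y)=\frac1{\sqrt{1-\lambda^2}}\exp\frac{2\lambda xy-\lambda^2(x^2+y^2)}{2(1-\lambda^2)}.$$

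The Mehler kernel $\mathsf M_\lambda$ is the density of a standard Gaussian pair with correlation $\lambda$, relative to an independent pair. So $W^\circ$ has row integrals $d$, and the coordinate $z^j$ is an eigenfunction with eigenvalue $x_j\sqrt d$.

For $0\le\lambda\le1/2$ we have $\mathsf M_\lambda(x,y)\le e^{\lambda(1+x^2+y^2)}$. Thus any product of $m$ Mehler kernels with correlations in $[0,d^{-1/2}]$ is at most

$$\exp\big((m+|z|^2+|z'|^2)/\sqrt d\big).\tag{5}$$

Each fixed moment of (5) under $\pi\otimes\pi$ is $e^{O(m/\sqrt d)}=n^{o(1)}$.

Given the types, let $N_{uv}$ be independent Poisson counts with means $h_{uv}=W^\circ(z_u,z_v)/n$, and put $\bar N_{uv}=N_{uv}-h_{uv}$. For a sequence $P=(v_0,\dots,v_l)$ of distinct vertices, let $\chi_P=\prod_{i<l}\bar N_{v_iv_{i+1}}$. Let $\mathcal P_l(o)$ be the set of such sequences with $v_0=o$.

**Lemma 9 (Integration by parts along paths).** *For each $j$ and $o$ there is a function $\Xi_o^j$ of $(z,N)$, with $\|\Xi_o^j\|_2\le n^{-1/2+o(1)}$ uniformly, such that*

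$$\mathbb E[z_o^jF]=\sum_{l=0}^L\lambda_j^l\sum_{P\in\mathcal P_l(o)}\mathbb E\Big[\chi_P\frac{\partial F}{\partial z_{v_l}^j}\Big]+\mathbb E[\Xi_o^jF]$$

*for every bounded $F(z,N)$ with bounded continuous first derivatives in $z$.*

**Proof.** Drop the index $j$, so that $z_v$ denotes the $j$th coordinate and $\partial_v$ the derivative in it. Define

$$s_{vu}=\partial_v\log h_{vu}=\frac{\lambda(z_u-\lambda z_v)}{1-\lambda^2}.$$

Direct computation gives

$$s_{vu}=\lambda(z_u-s_{uv}).\tag{6}$$

The joint density of $(z,N)$ has logarithmic derivative $-z_v+\sum_{u\ne v}\bar N_{vu}s_{vu}$. If $P$ ends at $v$, integration by parts gives $\mathbb E[\chi_P\partial_vF]=\mathbb E[\delta_PF]$, where

$$\delta_P=\chi_Pz_v-\partial_v\chi_P-\chi_P\sum_{u\ne v}\bar N_{vu}s_{vu}.$$

Each vertex occurs in a bounded number of factors of each term. So all terms are square integrable by (5) once $d$ is large, which justifies this step.

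For the trivial path, put $\tau_P=z_o$ and $\varepsilon_P=0$. Otherwise let $v'$ be the vertex before $v$, let $P'$ be $P$ with $v$ removed, and put

$$\tau_P=\chi_P(z_v-s_{vv'}),\qquad\varepsilon_P=\chi_{P'}C_{vv'}s_{vv'}+\chi_P\sum_{u\in P\setminus\{v,v'\}}\bar N_{vu}s_{vu}.$$

Here $C_e=\bar N_e^2-N_e$. Given the types, $1,\bar N_e,C_e$ are orthogonal, with squared norms $1,h_e,2h_e^2$.

We have $\partial_v\chi_P=-h_{vv'}s_{vv'}\chi_{P'}$ and $\bar N_e^2-h_e=\bar N_e+C_e$. Applying (6) to the terms with $u\notin P$ gives

$$\tau_P=\delta_P+\varepsilon_P+\lambda\sum_{u\notin P}\tau_{Pu},$$

where $Pu$ is $P$ extended by $u$. Iterating from the trivial path yields the claimed identity, with

$$\Xi_o=\sum_{l=1}^L\lambda^l\sum_{P\in\mathcal P_l(o)}\varepsilon_P+\lambda^{L+1}\sum_{P\in\mathcal P_{L+1}(o)}\tau_P.$$

It remains to bound the two parts. Weighting by $\prod_{e\in P}(W^\circ_e/d)$ turns the types along $P$ into a stationary Gaussian Markov chain.

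*Long paths.* We have $\tau_P=\chi_P(z_v-\lambda z_{v'})/(1-\lambda^2)$, and distinct paths from $o$ give orthogonal terms. Their sum has second moment at most $d^{L+1}/(1-\lambda^2)$. So this part has norm at most $2x_+^{L+1}\le2n^{-1/2}$.

*Paths that close a cycle.* Fix $0\le i<l$, and collect the terms of $\sum_P\varepsilon_P$ that contain $s_{v_lv_i}$. Index each term by the multigraph obtained by adding the edge $v_lv_i$ to $P$. Different multigraphs give conditionally orthogonal terms, and each multigraph arises from at most two paths starting at $o$.

Each term has conditional second moment at most $2s_{v_lv_i}^2h_{v_lv_i}\prod_{e\in P}h_e$. Under the chain, the types of $v_i$ and $v_l$ have joint density $\prod_r\mathsf M_{\lambda_r^{l-i}}$ relative to $\pi\otimes\pi$. The collected terms therefore have second moment at most

$$\frac{4d^{\,l+1}}n\int s^2\prod_{r=1}^m\mathsf M_{\lambda_r^{l-i}}\mathsf M_{\lambda_r}\,d(\pi\otimes\pi)\le d^{\,l}\,n^{-1+o(1)},$$

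by Hölder's inequality, (5) and $d=n^{o(1)}$. Since $\lambda^ld^{l/2}\le1$ and there are at most $L^2$ pairs $(i,l)$, this part has norm at most $n^{-1/2+o(1)}$. ∎

For $t\in[0,1]$, define $c_j,\sigma\in[1,\sqrt3]$ by $c_j^2=2+tw_j$ and $\sigma^2=2-t\sum_jw_j$. Put

$$g_t(z)=\sum_jc_jz^j,\qquad X_v=g_t(z_v)+\sigma\xi_v,$$

with independent standard Gaussians $\xi_v$. Increasing $t$ moves variance from within types to between types. Let $Q_t$ be the law of $(N,X)$.

**Lemma 10 (Indistinguishability).** *Uniformly in $t$, $\mathrm{TV}(Q_0,Q_t)\le t\,n^{o(1)}$.*

**Proof.** It suffices to consider tests $\varphi(N,X)$ with $|\varphi|\le1$ that are smooth in $X$ and compactly supported. Write $\varphi_o=\partial\varphi/\partial X_o$, and similarly for second derivatives. Then

$$\frac d{dt}\mathbb E\varphi=\sum_{o,j}\frac{w_j}{2c_j}\mathbb E[z_o^j\varphi_o]-\frac{\sum_jw_j}{2\sigma}\sum_o\mathbb E[\xi_o\varphi_o].$$

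Condition on $\xi$ and apply Lemma 9 with $F=\varphi_o$, for which $\partial F/\partial z_v^j=c_j\varphi_{ov}$. Since $\mathbb E[\xi_o\varphi_o]=\sigma\mathbb E\varphi_{oo}$, the terms with $l=0$ cancel the last sum.

In the remaining terms, integrate by parts in $\xi$, using $v_0\ne v_l$. This gives $\frac d{dt}\mathbb E\varphi=\mathbb E[\varphi S]$, where

$$S=\frac1{2\sigma^2}\sum_{l=1}^L\Big(\sum_jw_jx_j^l\Big)d^{-l/2}\sum_o\sum_{P\in\mathcal P_l(o)}\chi_P\xi_{v_0}\xi_{v_l}+\sum_j\frac{w_j}{2c_j\sigma}\sum_o\Xi_o^j\xi_o.$$

By orthogonality, the sum over $o$ and $P$ has second moment at most $2nd^l$. By Lemma 8, the first part of $S$ thus has norm at most $L$. Also

$$\Big\|\sum_o\Xi_o^j\xi_o\Big\|_2^2=\sum_o\|\Xi_o^j\|_2^2\le n^{o(1)}.$$

Hence $\|S\|_2\le n^{o(1)}$, and integrating in $t$ finishes the proof. ∎

### A.4 Theorem 3

**Proof of (a).** Clip $\hat M_1$ to $[b,1]$ and $\hat M_\alpha$ to $[0,1]$. On this range, $\Delta_\alpha=(M_\alpha/M_1^\alpha-1)/(\alpha(\alpha-1))$ is Lipschitz in $(M_1,M_\alpha)$. Apply Proposition 2 and let $\beta\uparrow\gamma(\kappa)$. ∎

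**Proof of (b).** If $\kappa\ge1$, take uniform types $z=\pm1$, the kernel $W=d(1+\sqrt{\kappa/d}\,zz')$, and binary outcomes with $f=\frac12+(\frac18+t)z$. These models lie in $\mathcal M$. For small $c$, the values $t=0$ and $t=cn^{-1/2}$ give laws within total variation $1/2$, even if the types are revealed. Their indices differ by order $n^{-1/2}$, so Le Cam's bound applies.

Now let $\kappa<1$. We convert the experiment of Section A.3 into models in $\mathcal M$.

*Step 1: a bounded kernel.* Choose $C_1$ so that $\mathcal B=\{|z|^2\le C_1\log n\}$ has $\pi(\mathcal B^c)\le n^{-40}$. Put $W'=W^\circ\mathbf 1_{\mathcal B\times\mathcal B}$. Let $r(z)=d-\int W'(z,\cdot)\,d\pi\in[0,d]$ and $\bar r=\int r\,d\pi$, and define

$$W(z,z')=\frac d{d+\bar r}\big(W'(z,z')+r(z)+r(z')\big).$$

This kernel is symmetric and nonnegative, and its row integrals equal $d$. By (5) and the hypotheses on $B$,

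$$W\le d\big(2+e^{C\log n/\sqrt d}\big)\le d\big(2+\sqrt{B/d}\big)\le B.$$

So (H1) holds. Hölder's inequality and (5) give $\bar r\le\|r\|_2\le\|W^\circ-W'\|_2\le n^{-10+o(1)}$. Hence $\|W-W^\circ\|_2\le n^{-9}$.

*Step 2: the outcomes.* Let $\Pi$ be the spectral projection of the operator $T$ of $W$ onto $[a\sqrt d,\infty)$. We have $\|(T-x_j\sqrt d)z^j\|_2\le n^{-9}$ and $x_j\ge x_->a$. Therefore

$$\|(\mathrm{Id}-\Pi)z^j\|_2\le Cn^{-9},\qquad\|g_t-\Pi g_t\|_2\le n^{-8}.$$

By (3), $\|\Pi g_t\|_\infty\le\sqrt B\,\|g_t\|_2/a\le C\sqrt{B\log n}$. Put

$$\rho=\frac1{B\log n},\qquad f_t=\tfrac12+\rho\,\Pi g_t.$$

Then $f_t\in[1/4,3/4]$. Since $\Pi1=1$, the function $f_t$ satisfies (H2) and has mean $1/2$. Binary outcomes with conditional mean $f_t$ thus define a model in $\mathcal M$. Call its data law $P_t$.

*Step 3: the data laws are close.* From $(N,X)\sim Q_t$, form ties $\min(N_{uv},1)$ and Bernoulli outcomes whose means are $\frac12+\rho X_v$ clipped to $[0,1]$. This procedure does not depend on $t$. Given the types, both its output and $P_t$ are products of Bernoulli laws.

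The variable $\rho X_v$ is a centered Gaussian with variance $O(1/(B^2\log n))$, and $B\to\infty$. So clipping changes it by at most $n^{-8}$ in $L^1$. The conditional outcome means therefore differ from $f_t$ by $O(n^{-8})$ in $L^1(\pi)$.

Replacing the tie probabilities $1-e^{-W^\circ/n}$ by $1-e^{-W/n}$ costs at most $n\|W-W^\circ\|_1\le n^{-8}$ in total variation. For $p\le B/n$, the Kullback–Leibler divergence of $\mathrm{Bern}(1-e^{-p})$ from $\mathrm{Bern}(p)$ is at most $p^3$. Replacing them further by $W/n$ thus costs at most $\sqrt{B^3/n}$, by Pinsker's inequality.

So the output is within $o(1)$ of $P_t$. By Lemma 10, there is $t_*=n^{-o(1)}$ with $\mathrm{TV}(P_0,P_{t_*})\to0$.

*Step 4: the indices differ.* By the Cauchy–Schwarz inequality,

$$\alpha(\alpha-1)\Delta_\alpha(t)+1=\mathbb E(1+2\rho\,\Pi g_t)^\alpha=\mathbb E(1+2\rho g_t)^\alpha+O(n^{-8}).$$

The variable $2\rho g_t$ is a centered Gaussian with variance $4\rho^2(2m+t\sum_jw_j)$. The last expectation is a polynomial in this variance, with nonnegative coefficients and linear coefficient $\binom\alpha2$. Therefore

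$$\Delta_\alpha(t_*)-\Delta_\alpha(0)\ge2\rho^2t_*\sum_jw_j-O(n^{-8})\ge n^{-\beta-o(1)}.$$

Apply Le Cam's bound and let $\beta\downarrow\gamma(\kappa)$. ∎

### A.5 Theorem 4

**Proof of the upper bounds.** Let $\beta=\gamma(\kappa)/2$ and $K=\lfloor c\log n/\log\log n\rfloor$, with $c$ small. Since $B$ is polylogarithmic, Proposition 2 gives

$$\mathbb E\max_{k\le K}|\hat M_k-M_k|\le n^{-\beta/2}.$$

Let $\hat\nu$ be a distribution on $[b,1]$ whose first $K$ moments are closest to $(\hat M_k)$ in the maximum norm. For any polynomial $p$ of degree $K$, the difference $|\int p\,d(\hat\nu-\nu)|$ is at most $2\max_k|\hat M_k-M_k|$ times the absolute sum of the coefficients of $p$. Jackson's theorem and Kantorovich duality give

$$\mathbb E\,\mathcal W_1(\hat\nu,\nu)\le C/K+C^Kn^{-\beta/2}=O(1/K).$$

The Taylor polynomial of $\phi_\alpha$ at $1$ of degree $K$ has error at most $C(1-b/2)^K$ on $[b,1]$. Its monomial coefficients have absolute sum at most $C^K$. So $\int\phi_\alpha\,d\hat\nu$ has expected error at most $C(1-b/2)^K+C^Kn^{-\beta/2}$. By (1), the index of $\hat\nu$ has expected error of the same order. ∎

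**Proof of the lower bounds.** Now let $K=\lceil3\log n/\log\log n\rceil$, $h=2/(K+1)$ and $x_i=-1+ih$ for $0\le i\le K+1$. For $s\in\{0,1\}$, define the probability measure

$$\omega_s=2^{-K}\sum_{i\equiv s\ (\mathrm{mod}\ 2)}\binom{K+1}i\delta_{x_i}.$$

The mean value theorem for finite differences shows that, for smooth $\psi$ and some $\xi\in[-1,1]$,

$$\Big|\int\psi\,d(\omega_1-\omega_0)\Big|=2^{-K}h^{K+1}|\psi^{(K+1)}(\xi)|.\tag{7}$$

In particular, the first $K$ moments agree.

Let $\check\omega_0$ be the reflection of $\omega_0$ about $0$, and take the type laws

$$\pi_s=\tfrac14(\delta_{-1}+\delta_1+\omega_s+\check\omega_0).$$

Both have mean zero and second moment at least $1/2$. Use $W=d(1+\lambda zz')$ with $\lambda=2\sqrt{\kappa/d}\le1$, and binary outcomes with $f=\frac12+\frac z4$. The functions $1$ and $z$ are eigenfunctions with eigenvalues at least $\sqrt{\kappa d}$, so both models lie in $\mathcal M$.

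*The targets differ.* The supports of $\omega_0$ and $\omega_1$ are at distance $h$. So the two laws of $f(Z)$ are at Wasserstein distance at least $h/16$.

Since $\alpha\notin\{2,3,\dots\}$, we have $|\alpha-i|\ge ci$ for every integer $i\ge2$. Thus, on $[1/2,3/2]$,

$$|\phi_\alpha^{(K+1)}(x)|=x^{\alpha-K-1}\prod_{i=2}^K|\alpha-i|\ge c^KK!.$$

By (7) with $\psi(z)=\phi_\alpha(1+z/2)$, the two indices differ by at least $c^K$, for a smaller $c>0$.

*The data laws are close.* Change the type law from $\pi_0$ to $\pi_1$ one individual at a time. When changing individual $i$, reveal all the other types. Only $Y_i$ and the ties of $i$ are affected.

Given $Z_i=z$, these are independent Bernoulli variables. Their likelihood ratio against $z=0$ is $\prod_r(1+z\theta_r\chi_r)$, where the $\chi_r$ are independent and standardized under $z=0$, and

$$\sum_r\theta_r^2\le\frac14+\frac{d\lambda^2}{1-d/n}\le1+8\kappa.$$

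Expand the product and integrate in $z$. The terms of degree at most $K$ agree under $\pi_0$ and $\pi_1$. By orthogonality, the two mixed likelihood ratios have squared $L^2$ distance at most

$$4\sum_{k>K}\frac{(1+8\kappa)^k}{k!}=n^{-3+o(1)}.$$

Each change therefore costs at most $n^{-3/2+o(1)}$ in total variation, and all $n$ changes together cost $o(1)$. Le Cam's bound gives both claims. ∎

### A.6 Corollaries 5 and 6

**Proof of Corollary 5.** Every mixture satisfies (H2) and (H3). The error $\hat M_k(\theta)-M_k(\theta)$ is a polynomial of degree at most $k$ in $\theta$. Its supremum on the simplex is at most a constant times its maximum on a fixed finite interpolation grid. Apply Proposition 2 at the grid points for $k=1$ and $k=\alpha$, and conclude as in Theorem 3(a). The excess inequality of the minimizer is at most twice the uniform error. ∎

**Proof of Corollary 6.** Let $\epsilon=1/\log n$. The reports have group means $\tilde f=\frac12+\epsilon(f-\frac12)$, which satisfy (H2) and (H3). Each $M_k$ is a linear combination of the moments of $\tilde f$ up to order $k$, with coefficients of absolute sum at most $(2\log n)^k$. The bound in Proposition 2 absorbs this factor, so the upper bounds follow as before.

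For the second claim we use [9, Theorem 2]. It states that, in this model with $d>1$ and $d\lambda^2<1$, the posterior of a given vertex's group tends in probability to uniform when one observes the network and the groups of a random $p$-fraction of the vertices, as $n\to\infty$ and then $p\to0$. For every fixed $p>0$ and large $n$, the reports can be simulated from that information. So no guess based on the network and the reports has an asymptotic advantage. ∎
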